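# Rigorous Bayesian Low-rank Subspace Clustering Never Prunes and Fails to Cluster

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian (VB) low-rank subspace clustering selects its rank automatically, and this is usually credited to the Bayesian learning that it approximates. We ask what the rigorous Bayesian learning does in the same model. First, for every data matrix whose row Gram matrix is not a multiple of the identity, no local maximum of the exact marginal likelihood prunes any component. Second, a finite-sample bound shows that the effective rank of the posterior mean grows linearly with the number of components supplied by the user. Third, in the full-rank model and the large-scale limit, the spectral embedding has the same distribution on every true cluster, however weak the noise is. By contrast, the VB solution recovers the ideal affinity matrix when the signal is strong and the aspect ratio is small. In this regime, the method works only because its inference is approximate.

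## 1 Introduction

Low-rank subspace clustering (LRSC) [5, 9] writes a data matrix as $Y\approx YX$ with a low-rank $X$, and applies spectral clustering to the absolute values of the entries of $X$. Its Bayesian formulation [1] replaces the regularization parameter with hyperparameters learned from the data. Nakajima et al. [15] gave global solvers for the variational Bayesian (VB) approximation of this model. Started from the full-rank model, their solvers pruned the superfluous components and found the true rank of artificial data.

Global solvers eliminate the optimization error, so the remaining error is that of the approximation. It is natural to expect that eliminating it as well would improve the clusters. In this paper, we prove the opposite. The exact marginal likelihood never prunes a component (Theorem 1). The superfluous components carry a total weight proportional to their number (Theorem 2). This weight erases the clusters from the spectral embedding at every signal-to-noise ratio (Theorem 3). The first two results rest on the defining feature of the model, namely that the data serve as their own dictionary.

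Pruning has been attributed to variational approximations before [11], and the sparsity of VB-PCA is known to be hardly visible in rigorous Bayesian estimation [16]. Harvey et al. [7] recently proved that diagonal variational inference underestimates the signal-to-noise ratio in linear regression. These works do not determine what happens when one prior variance per component is learned exactly. Indeed, exact marginal likelihood maximization does prune in sparse linear regression [19]. We know of no earlier analysis of the rigorous posterior of LRSC.

Theorem 3 requires a result on the eigenvectors of an entrywise transformed random matrix. Nonlinear transforms of spiked matrices have been studied for independent noise entries [6, 14]. For orthogonally invariant matrices, Speicher and Wendel [18] obtained the limiting eigenvalue distribution without a signal. Here the noise is dependent, a signal is present, and the two are correlated, so we give a direct proof.

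## 2 Background

This section fixes the model and the assumptions on the data. We write $\|\cdot\|$ for the operator or Euclidean norm, $\mathrm{abs}(\cdot)$ for the entrywise absolute value, and
$$\varphi(x)=x-1-\log x\ge0 .$$

### 2.1 Bayesian Low-rank Subspace Clustering

Let $Y\in\mathbb R^{L\times M}$ contain $M$ samples of dimension $L$. The model of [15] is
$$p(Y|A,B)=(2\pi\sigma^2)^{-LM/2}\exp\Big(-\frac{\|Y-YBA^\top\|_{\rm Fro}^2}{2\sigma^2}\Big),\tag{1}$$
where $A,B\in\mathbb R^{M\times H}$ and $H\le\min(L,M)$. Under the prior, the columns are independent, with $\boldsymbol a_h\sim\mathcal N(0,c_{a_h}^2I_M)$ and $\boldsymbol b_h\sim\mathcal N(0,c_{b_h}^2I_M)$. As in [15], the dictionary $Y$ multiplying $B$ is treated as a constant.

The prior of $X=BA^\top$ depends only on $w_h=Mc_{a_h}^2c_{b_h}^2$. The hyperparameters are therefore
$$\theta=(\sigma^2,w_1,\dots,w_H)\in(0,\infty)\times[0,\infty)^H,$$
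and the $h$-th component is *pruned* if $w_h=0$. The marginal likelihood $p(Y|\theta)$ is the prior expectation of Eq.(1). Empirical VB learning maximizes a lower bound on it. *Rigorous* empirical Bayesian learning maximizes $p(Y|\theta)$ itself, and outputs the posterior mean $\widehat X$ of $X$.

We will see that $\widehat X$ is symmetric, so the affinity matrix of [15] is $\mathrm{abs}(\widehat X)$ up to a factor of two. With $\boldsymbol d=\mathrm{abs}(\widehat X)\boldsymbol 1$, normalized cuts [17] solves
$$\mathrm{abs}(\widehat X)\boldsymbol\psi=\kappa\,\mathrm{diag}(\boldsymbol d)\boldsymbol\psi,\qquad \boldsymbol d^\top\boldsymbol\psi=0,\qquad\|\boldsymbol\psi\|=1.\tag{2}$$
Let $\Psi=(\boldsymbol\psi_1,\dots,\boldsymbol\psi_q)$ collect the eigenvectors with the $q$ largest eigenvalues, and let $\Psi_i$ be its $i$-th row. The *spectral embedding* of the $i$-th sample is $\sqrt M\Psi_i\in\mathbb R^q$.

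### 2.2 Large-scale Limit

Theorems 1 and 2 are deterministic. For the asymptotic results, we assume
$$Y=Y^*+\sigma^*\mathcal E,\qquad M\to\infty,\qquad L/M\to\alpha\in(0,1).\tag{3}$$
Here $\mathcal E$ has independent standard Gaussian entries, and $Y^*$ is deterministic with a fixed rank $H^*$. An orthonormal basis $V\in\mathbb R^{M\times H^*}$ of the row space of $Y^*$ is assumed to satisfy $\max_{ij}|V_{ij}|\le M^{-1/2+o(1)}$. The artificial data of [15] have this property when the cluster sizes are proportional to $M$. The noise level $\sigma^*>0$ and the singular values of $Y^*$ may depend on $M$ arbitrarily. We write "w.h.p." for "with probability tending to one".

Let $\lambda_1\ge\dots\ge\lambda_L$ be the eigenvalues of $YY^\top/M$. This matrix is the Wishart matrix $\sigma^{*2}\mathcal E(I-VV^\top)\mathcal E^\top/M$ plus a positive semidefinite matrix of rank at most $H^*$. Interlacing, the Marchenko–Pastur law [12] and the convergence of the extreme Wishart eigenvalues [2] give the following fact.

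**(MP)** W.h.p., the numbers $\lambda_m/\sigma^{*2}$ for $m>H^*$ lie within $o(1)$ of $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$, and have mean $1+o(1)$ and variance $\alpha+o(1)$.

## 3 Rigorous Bayesian Solution

We first reduce the posterior to a single random matrix. We then study the hyperparameters, the posterior mean and the embedding, in this order.

### 3.1 Reduced Form of the Posterior

Let $J\ge1$ be the rank of $Y$, let $\Omega\in\mathbb R^{M\times J}$ contain its right singular vectors, and let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_J)$. For independent $\boldsymbol g_h\sim\mathcal N(0,I_J)$, define
$$G=(\sqrt{w_1}\boldsymbol g_1,\dots,\sqrt{w_H}\boldsymbol g_H),\quad W=GG^\top,\quad D=\sigma^2\Lambda^{-1},\quad S=D+W,\quad K=S^{-1},$$
$$\ell(S)=\mathrm{tr}K-\log\det K-J\ge0,\qquad\Phi(S)=e^{-M\ell(S)/2}.$$
We denote the expectation over the $\boldsymbol g_h$ by $\mathbb E$, and put $\langle f\rangle=\mathbb E[f\Phi]/\mathbb E\Phi$.

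**Lemma 1** *For a constant $C_Y$ independent of $\theta$,*
$$p(Y|\theta)=C_Y\,\sigma^{-(L-J)M}\,\mathbb E\Phi(S),\qquad\widehat X=\Omega\langle WK\rangle\Omega^\top.\tag{4}$$
*The matrix $\langle WK\rangle$ is diagonal with entries in $[0,1)$, and $\mathrm{tr}\widehat X\le H$.*

(Proof) We may take $c_{a_h}^2=1$ and $G=\sqrt M\Omega^\top B$. The exponent in Eq.(1) is then
$$-\tfrac12\|D^{-1/2}(\sqrt M\Omega^\top-GA^\top)\|_{\rm Fro}^2 .$$
Given $G$, this describes $M$ Gaussian linear regressions with design $G$ and noise covariance $D$. Since $\Omega^\top\Omega=I_J$, integrating out $A$ gives $\det(DK)^{M/2}e^{-M\mathrm{tr}K/2}$. This proves the first formula.

The conditional posterior mean of $A^\top$ is $\sqrt MG^\top K\Omega^\top$. The part of $B$ orthogonal to $\Omega$ does not enter the likelihood, so it remains independent with mean zero. This proves the second formula.

Flipping the sign of a row of $G$ preserves its prior and $\Phi$, so $\langle K\rangle$ is diagonal. Finally, $WK=I-DK$ and $0\prec K\preceq D^{-1}$. Hence both the diagonal entries and the eigenvalues of $WK$ lie in $[0,1)$, and at most $H$ eigenvalues are nonzero. $\square$

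### 3.2 No Component Is Ever Pruned

**Theorem 1** *Suppose that $YY^\top$ is not a multiple of $I_L$. If $s\mapsto p(Y|s\theta)$ is stationary at $s=1$ and $w_h=0$, then*
$$\frac{\partial\log p(Y|\theta)}{\partial w_h}=\frac M2\Big(\big\langle\|K-I\|_{\rm Fro}^2\big\rangle+L-J\Big)>0.\tag{5}$$
*Consequently, $w_1,\dots,w_H>0$ at every local maximum. If $J=L$, a global maximum exists, and its value is strictly increasing in $H$.*

(Proof) We have $\nabla\ell(S)=K-K^2$. Since $K\preceq D^{-1}$, we may differentiate Eq.(4) under the expectation. The scaling $\theta\to s\theta$ maps $S$ to $sS$, so stationarity means
$$0=-\tfrac M2(L-J)+\tfrac M2\big(\langle\mathrm{tr}K\rangle-J\big),\qquad\text{i.e.,}\qquad\langle\mathrm{tr}K\rangle=L.\tag{6}$$
At $w_h=0$, the vector $\boldsymbol g_h$ is independent of $S$. Therefore,
$$\frac{\partial\log p}{\partial w_h}=\frac M2\langle\mathrm{tr}(K^2-K)\rangle=\frac M2\big\langle\|K-I\|_{\rm Fro}^2+\mathrm{tr}K-J\big\rangle,$$
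which gives the equality in Eq.(5). This quantity vanishes only if $J=L$ and $S=I$ almost surely. That would force $W=0$ and $\Lambda=\sigma^2I$, which is excluded.

Now let $J=L$, and extend $\Phi$ by zero to singular matrices. On the positive semidefinite cone, $\Phi$ is then continuously differentiable with a bounded gradient, and tends to zero as $\mathrm{tr}S\to\infty$. Thus $\mathbb E\Phi$ attains a positive maximum on $[0,\infty)^{H+1}$.

Suppose that $\sigma^2=0$ at this maximum. Then $S=W$ is rotation invariant, and Eq.(6) gives $\langle K^2-K\rangle=L^{-1}\langle\|K-I\|^2_{\rm Fro}\rangle I\succ0$. The derivative of $\log\mathbb E\Phi$ in $\sigma^2$ is $\frac M2\mathrm{tr}(\Lambda^{-1}\langle K^2-K\rangle)>0$, a contradiction. For strict monotonicity, append $w_{H+1}=0$ to a maximizer and apply Eq.(5). $\square$

The choice of dictionary is essential here. In Bayesian PCA, switching on a weak component adds a multiple of $I$ to the covariance on average. To first order this only changes $\sigma^2$, so the derivative corresponding to Eq.(5) is zero once $\sigma^2$ is optimized. In LRSC it adds a multiple of $YY^\top$, which moves the model toward the sample covariance.

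### 3.3 The Effective Rank Is Proportional to $H$

Theorem 1 leaves open the possibility that the superfluous components are negligibly small. To exclude it, we measure the *effective rank* by $\mathrm{tr}\widehat X$, which equals $H^*$ for the ideal solution $VV^\top$.

**Theorem 2** *Let $J=L$, and let $k$ be an integer with $0\le k\le\min(H,L/2)$. Divide $\lambda_{k+1},\dots,\lambda_L$ by their mean, and suppose that the resulting numbers lie in $[1/r,r]$ and have variance $v$. If $\log p(Y|\theta)$ is within $\Delta$ of its supremum, then*
$$\mathrm{tr}\widehat X\ge\frac{v^2(H-k)}{96r^5}-39k-\frac\Delta M.\tag{7}$$

(Proof) By rescaling $Y$ and $\sigma$ together, we assume that the mean is one. Put
$$n=L-k,\qquad\ell_0=\sum_{m>k}\varphi(\lambda_m)=-\sum_{m>k}\log\lambda_m,\qquad\mathcal L(\theta)=-\frac2M\log\mathbb E\Phi.$$

*Step 1: a small effective rank implies a poor fit.* Let $\epsilon_m=(WK)_{mm}\in[0,1)$ and $\tau=\sum_m\epsilon_m$, so that $K_{mm}=\lambda_m(1-\epsilon_m)/\sigma^2$. Hadamard's inequality and $x-1\ge\log x$ give
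$$\ell(S)\ge\sum_{m>k}\varphi(K_{mm})\ge n\log\Big(\frac1n\sum_{m>k}K_{mm}\Big)-\sum_{m>k}\log K_{mm}\ge\ell_0+n\log\Big(1-\frac1n\sum_{m>k}\lambda_m\epsilon_m\Big).$$
If $r\tau\le n/2$, the right-hand side is at least $\ell_0-2r\tau$. Otherwise, $\ell_0\le n\log r\le2r^2\tau$. In both cases, $\ell(S)\ge\ell_0-2r^2\tau$.

The Kullback–Leibler divergence of the posterior from the prior of $G$ is $\frac M2(\mathcal L(\theta)-\langle\ell\rangle)\ge0$. Hence
$$\mathrm{tr}\widehat X=\langle\tau\rangle\ge\frac{\ell_0-\mathcal L(\theta)}{2r^2}.\tag{8}$$

*Step 2: each weak component improves the fit.* Put $H'=H-k$ and $u=v/(12r^3)$. Define $\theta_0$ by $\sigma^2=1$, $w_h=1/(64rL)$ for $h\le k$, and $w_h=u/L$ for $h>k$. Let
$$S_0=\mathrm{diag}(1,\dots,1,\lambda_{k+1}^{-1},\dots,\lambda_L^{-1}),\qquad W'=\sum_{h>k}w_h\boldsymbol g_h\boldsymbol g_h^\top,\qquad S_1=S_0+W'.$$
On the segment from $S_0$ to $S_1$, the inverse satisfies $K\preceq rI$. The second derivative of $\ell$ along it is therefore
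$$2\,\mathrm{tr}(KW'KW'K)-\mathrm{tr}(KW'KW')\le2r^3\|W'\|_{\rm Fro}^2 .$$
We also have $\ell(S_0)=\ell_0$ and $\mathrm{tr}\nabla\ell(S_0)=-nv\le-Lv/2$, while
$$\mathbb EW'=\frac{uH'}LI,\qquad\mathbb E\|W'\|_{\rm Fro}^2=\frac{u^2H'(L+H'+1)}L\le3u^2H'.$$
Taylor's theorem yields
$$\mathbb E\ell(S_1)\le\ell_0-\frac{uH'v}2+3r^3u^2H'=\ell_0-\frac{v^2H'}{48r^3}.\tag{9}$$

*Step 3: the first $k$ directions cost $O(k)$, whatever their strength.* If $k=0$, then $S=S_1$ and Jensen's inequality gives Eq.(10) below. Otherwise, let $G_0$ and $I_{L,k}$ be the first $k$ columns of $G$ and $I_L$, and consider the event
$$\mathcal A=\{\|G_0-I_{L,k}\|\le1/(2\sqrt r)\},$$
which is independent of $S_1$. An $L\times k$ standard Gaussian matrix has expected norm at most $2\sqrt L$. By Markov's inequality, $\|G_0\|\le1/(2\sqrt r)$ has probability at least $1/2$. Shifting a symmetric set by $I_{L,k}$ multiplies its Gaussian measure by at least $e^{-k/(2w_1)}$. Thus $\mathbb P(\mathcal A)\ge\frac12e^{-32rLk}$.

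On $\mathcal A$, we have $G_0G_0^\top\succeq\frac12I_{L,k}I_{L,k}^\top-\frac1{4r}I$, so $S\succeq\frac1{4r}I$. The matrix $S^{-1}-S_1^{-1}$ has rank at most $2k$, so its trace is at most $8rk$. Since $\lambda_m\ge1$ for $m\le k$, we have $S\preceq S_1+G_0G_0^\top$, and hence
$$\log\det S-\log\det S_1\le r\|G_0\|_{\rm Fro}^2\le3rk .$$
Restricting $\mathbb E\Phi$ to $\mathcal A$ and using Jensen's inequality, we obtain
$$\mathcal L(\theta_0)\le\mathbb E\ell(S_1)+11rk-\frac2M\log\mathbb P(\mathcal A).$$
Since $L\le M$, Eq.(9) gives
$$\mathcal L(\theta_0)\le\ell_0-\frac{v^2H'}{48r^3}+77rk.\tag{10}$$
By Eq.(4), $\mathcal L(\theta)\le\mathcal L(\theta_0)+2\Delta/M$. Eqs.(8) and (10) now prove Eq.(7). $\square$

Under Eq.(3), we may take $k=H^*$ and use (MP). At any global maximum, w.h.p.,
$$\frac{\alpha^2(1-\sqrt\alpha)^{10}}{100}\,H-40H^*\le\mathrm{tr}\widehat X\le H.\tag{11}$$
For large $H$, the order of the effective rank is thus set by the user's choice of $H$, whatever the true rank and the noise level are.

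### 3.4 The Spectral Embedding Loses the Clusters

For a set of samples $\mathcal C$ and a function $f:\mathbb R^q\to\mathbb R$, let
$$\mathrm{disc}_f(\Psi)=\frac1{|\mathcal C|}\sum_{i\in\mathcal C}f(\sqrt M\Psi_i)-\frac1M\sum_{i=1}^Mf(\sqrt M\Psi_i).$$

**Theorem 3** *Assume the setting of Section 2.2 and $\liminf H/M>0$. Let $\theta$ be a function of the singular values of $Y$ that maximizes $\log p(Y|\theta)$, exactly or up to $o(M^2)$.*

*(a) W.h.p., uniformly over all sets of samples $\mathcal C,\mathcal C'$,*
$$\frac{\sum_{i\in\mathcal C,\,j\in\mathcal C'}|\widehat X_{ij}|}{\sum_{i,j}|\widehat X_{ij}|}=\frac{|\mathcal C||\mathcal C'|}{M^2}+O(M^{-1/2}).$$

*(b) Fix $q$, and let $\mathcal C$ be any deterministic set with $\liminf|\mathcal C|/M>0$, such as a true cluster. Then $\sup_f|\mathrm{disc}_f(\Psi)|\to0$ in probability, where $f$ ranges over all 1-Lipschitz functions with $|f|\le1$.*

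By (b), a soft assignment rule with a bounded Lipschitz constant labels every true cluster in the same proportions. This holds even if the rule is chosen with knowledge of the true labels.

We begin the proof with a reduction. Below, $c$ and $C$ are positive constants independent of $M$, and $\widetilde O(a)$ denotes a quantity bounded w.h.p. by $M^\varepsilon a$ for every $\varepsilon>0$.

By Theorem 2 and (MP), the mean eigenvalue of $\widehat X$ is w.h.p. at least $c$. Since $M-L$ eigenvalues are zero, their variance is also bounded below. If $R$ is orthogonal and $RV=V$, then $YR^\top$ has the law of $Y$, and its posterior mean is $R\widehat XR^\top$. So the law of $\widehat X$ is unchanged by conjugation with an independent $R$ of this kind. After conditioning on $\widehat X$, it suffices to prove the theorem for
$$X=RX_0R^\top .$$
Here $R$ is Haar distributed on the group $\{R:RV=V\}$, and $0\preceq X_0\preceq I$ is an arbitrary deterministic sequence whose eigenvalues have mean $\bar x$ and variance $s^2\ge c$.

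We compare $X$ with $N=OX_0O^\top$, where $O$ is Haar distributed on the whole orthogonal group. The law of $N$ does not involve the clusters. It is unchanged if $O$ is restricted to $SO(M)$, because $X_0$ commutes with a reflection. The map $O\mapsto N$ is 2-Lipschitz in the Frobenius norm. Concentration on $SO(M)$ [13, Theorem 5.17] therefore gives, for every $a$-Lipschitz function $F$ of $N$,
$$\mathbb P(|F-\mathbb EF|>t)\le2e^{-cMt^2/a^2}.\tag{12}$$

We record two consequences. First, $(N_{12},\dots,N_{1M})$ is rotation invariant, and its squared norm $(N^2)_{11}-N_{11}^2$ concentrates at $s^2$. Hence
$$\mu:=\mathbb E|N_{12}|\asymp M^{-1/2},\quad\mathbb EN_{12}^2=\frac{s^2+o(1)}M,\quad\mathbb P(|N_{12}|\le\rho)\le C\rho\sqrt M+Ce^{-cM}.\tag{13}$$

Second, let $\chi[N]$ denote the entrywise application of an $a$-Lipschitz function $\chi$. For unit vectors $\boldsymbol x,\boldsymbol y$, the function $\boldsymbol x^\top\chi[N]\boldsymbol y$ is $a$-Lipschitz. A union bound over pairs from a $\frac14$-net of size $9^M$ shows that, w.h.p.,
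$$\|\chi[N]-\mathbb E\chi[N]\|\le Ca,\qquad\text{and in particular}\qquad\|\mathrm{abs}(N)-\mu\boldsymbol 1\boldsymbol 1^\top\|\le C.\tag{14}$$

The next lemma shows that taking absolute values removes the signal in operator norm.

**Lemma 2** *The matrices $X$ and $N$ can be coupled so that*
$$\max_{ij}|X_{ij}-N_{ij}|=\widetilde O(M^{-1}),\qquad\|\mathrm{abs}(X)-\mathrm{abs}(N)\|=\widetilde O(M^{-1/8}).$$

(Proof) Let $U=OV$ and $\widetilde V=(U,V)$. As a function of $U$, choose an orthogonal $T$ with $TU=V$ that is the identity on the orthogonal complement of the columns of $\widetilde V$. Put $R=TO$, so that $RV=V$. Replacing $O$ by $OR'$ with $R'V=V$ leaves $U$ unchanged and replaces $R$ by $RR'$. Thus $R$ is Haar distributed on its group, and $X=TNT^\top$.

Since $\widetilde V^\top\widetilde V\to I$ in probability, w.h.p. $T=I+\widetilde V\Xi\widetilde V^\top$ with $\|\Xi\|\le3$. All entries of $\widetilde V$ and $N\widetilde V$ are $\widetilde O(M^{-1/2})$, for the following reasons:

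- For $V$, this is our assumption.
- The columns of $U$ and of $NU=OX_0V$ are uniformly oriented vectors of norm at most one.
- Each entry of $NV$ is 1-Lipschitz in $N$ with mean $\bar xV_{ij}$, so Eq.(12) applies.

Expanding $TNT^\top$, we find that $E=X-N$ is a sum of a bounded number of matrices $\boldsymbol x\boldsymbol y^\top$ with $\|\boldsymbol x\|_\infty,\|\boldsymbol y\|_\infty=\widetilde O(M^{-1/2})$. This proves the first claim.

Let $\rho=M^{-3/4}$ and $\chi(t)=\max(-1,\min(1,t/\rho))$. W.h.p. all $|E_{ij}|\le\rho$, and then
$$\mathrm{abs}(X)-\mathrm{abs}(N)=\chi[N]\circ E+E',\qquad|E'_{ij}|\le2|E_{ij}|\,\mathbb 1\{|N_{ij}|\le\rho\},$$
where $\circ$ is the entrywise product. The off-diagonal entries of $N$ are symmetrically distributed and $\chi$ is odd. So $\|\mathbb E\chi[N]\|\le1$, and Eq.(14) gives $\|\chi[N]\|\le C/\rho$. Since $\chi[N]\circ\boldsymbol x\boldsymbol y^\top=\mathrm{diag}(\boldsymbol x)\chi[N]\mathrm{diag}(\boldsymbol y)$, the first term has norm $\widetilde O(M^{-1/4})$.

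By Eq.(13) and Markov's inequality, $\widetilde O(M^{7/4})$ entries satisfy $|N_{ij}|\le\rho$. Hence $\|E'\|_{\rm Fro}^2=\widetilde O(M^{-1/4})$. $\square$

A small perturbation could still select informative eigenvectors from a large, nearly degenerate eigenspace. We exclude this by combining the Schur complement bound on the density of states (cf. [4]) with Gaussian concentration for nonlinear features (cf. [10]). Put
$$Q=I-\boldsymbol 1\boldsymbol 1^\top/M,\qquad\mathcal B_0=Q\,\mathrm{abs}(N)\,Q.$$

**Lemma 3** *For fixed $\eta\in(0,1)$, let $n_\eta$ be the largest number of eigenvalues of $\mathcal B_0$ in a closed interval of length $\eta$. Then $\limsup_M\mathbb E(n_\eta/M)^2\le C\eta$, with $C$ independent of $\eta$.*

(Proof) Let $p=\lfloor M^{0.9}\rfloor$ and $n=M-p$. Let $\mathcal M_j$ be the leading $j\times j$ block of $\mathrm{abs}(N)-\mu\boldsymbol 1\boldsymbol 1^\top$. For a fixed real $x$, put
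$$\mathcal G_j=(\mathcal M_j-x-\mathrm i\eta)^{-1},\qquad\iota_j=j^{-1}\,\mathrm{Im}\,\mathrm{tr}\,\mathcal G_j\le1/\eta,\qquad\Upsilon=(\mathrm{Im}\,\mathcal G_n)^{1/2}.$$
Let $\boldsymbol a\in\mathbb R^n$ be the off-diagonal part of the last column of $\mathcal M_{n+1}$. The Schur complement formula gives
$$|(\mathcal G_{n+1})_{n+1,n+1}|\le(\eta+\|\Upsilon\boldsymbol a\|^2)^{-1}.\tag{15}$$

Let $Z$ be the upper right $n\times p$ block of $N$. Rotations of the last $p$ coordinates preserve the law of $N$ and fix $\mathcal M_n$. Jointly with $\mathcal M_n$, we may therefore realize $\boldsymbol a$ as $\mathrm{abs}(Z\boldsymbol g)/\|\boldsymbol g\|-\mu\boldsymbol 1$, with an independent $\boldsymbol g\sim\mathcal N(0,I_p)$. Since $\|Z\|\le1$, its distance from
$$\boldsymbol a'=\mathrm{abs}(Z\boldsymbol g)/\sqrt p-\mu\boldsymbol 1$$
tends to zero in probability.

Let $\boldsymbol z_i$ be the rows of $Z$. Each $\boldsymbol z_i^\top\boldsymbol z_j$ is 2-Lipschitz in $N$. Its mean is zero for $i\ne j$ by a sign flip, and is $(s^2+o(1))p/M$ for $i=j$. By Eq.(12), w.h.p. all $\|\boldsymbol z_i\|^2\ge cp/M$, and the cosines $\rho_{ij}$ between distinct rows are uniformly $\widetilde O(M^{-0.4})$. The Hermite expansion of the absolute value gives
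$$\mathrm{Cov}_{\boldsymbol g}(a'_i,a'_j)=p^{-1}\|\boldsymbol z_i\|\|\boldsymbol z_j\|\sum_{l\ge1}c_l^2\rho_{ij}^l .$$
Here $c_4\ne0$, because $\mathbb E|g|(g^4-6g^2+3)=-\sqrt{2/\pi}$. Each matrix $(\rho_{ij}^l)$ is positive semidefinite, and the off-diagonal row sums of $(\rho_{ij}^4)$ are $\widetilde O(M^{-0.6})$. Thus $\mathrm{Cov}_{\boldsymbol g}(\boldsymbol a')\succeq(c/M)I$ w.h.p., which implies $\mathbb E_{\boldsymbol g}\|\Upsilon\boldsymbol a'\|^2\ge c\,\iota_n$.

As a function of $\boldsymbol g$, the norm $\|\Upsilon\boldsymbol a'\|$ is $(\eta p)^{-1/2}$-Lipschitz. Its variance tends to zero by the Gaussian Poincaré inequality. We conclude that $\eta+\|\Upsilon\boldsymbol a\|^2\ge c\,\iota_n$ w.h.p., with $c$ independent of $x$ and $\eta$.

By interlacing, $\iota_{n+1}-\iota_n\to0$. Exchangeability of the coordinates and Eq.(15) now give
$$\mathbb E\,\iota_{n+1}^2=\mathbb E\big[\mathrm{Im}(\mathcal G_{n+1})_{n+1,n+1}\,\iota_{n+1}\big]\le\mathbb E\frac{\iota_n}{\eta+\|\Upsilon\boldsymbol a\|^2}+o(1)\le C+o(1),$$
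where we used that the ratio never exceeds $\eta^{-2}$.

The matrix $\mathcal M_{n+1}$ has at most $2\eta M\iota_{n+1}$ eigenvalues in $[x-\eta,x+\eta]$. The count for $\mathcal B_0=Q\mathcal M_MQ$ differs by $O(p)=o(M)$, again by interlacing. Since $\|\mathcal B_0\|\le C$ w.h.p., it suffices to consider $O(1/\eta)$ values of $x$ spaced $\eta$ apart. Summing the squared counts over these values proves the lemma. $\square$

(Proof of Theorem 3) Eq.(14) and Lemma 2 give $\|\mathrm{abs}(X)-\mu\boldsymbol 1\boldsymbol 1^\top\|\le C$ w.h.p. The affinity between $\mathcal C$ and $\mathcal C'$ is therefore $\mu|\mathcal C||\mathcal C'|+O(M)$. Since $\mu\asymp M^{-1/2}$, this proves (a).

For (b), write $\boldsymbol d=\mathrm{abs}(X)\boldsymbol 1=\bar d\boldsymbol 1+\boldsymbol e$ with $\boldsymbol e\perp\boldsymbol 1$. The row sums of $\mathrm{abs}(N)$ have a common mean and are $\sqrt M$-Lipschitz. Eq.(12) and Lemma 2 thus give $\bar d\asymp\sqrt M$ and $\|\boldsymbol e\|_\infty=\widetilde O(1)$. In particular, $\Sigma=\mathrm{diag}(\boldsymbol d/\bar d)^{1/2}$ satisfies $\|\Sigma-I\|\to0$. Define
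$$\mathcal B=\Sigma^{-1}\Big(\mathrm{abs}(X)-\frac{\boldsymbol d\boldsymbol d^\top}{M\bar d}\Big)\Sigma^{-1}=\Sigma^{-1}\Big(Q\,\mathrm{abs}(X)\,Q-\frac{\boldsymbol e\boldsymbol e^\top}{M\bar d}\Big)\Sigma^{-1}.$$
By Lemma 2, $\|\mathcal B-\mathcal B_0\|\to0$ in probability.

The eigenvectors of $\mathcal B$ are $\Sigma\boldsymbol 1$, with eigenvalue zero, and $\Sigma\boldsymbol\psi$ for the solutions of Eq.(2), with eigenvalues $\bar d\kappa$. So the eigenvalues belonging to $\boldsymbol\psi_1,\dots,\boldsymbol\psi_q$ are among the $q+1$ largest of $\mathcal B$.

Let $\beta$ be the $(q+1)$-th largest eigenvalue of $\mathcal B_0$. Let $\mathcal S_\eta$ be the span of its eigenvectors with eigenvalues at least $\beta-\eta$. We have $\|(\mathcal B_0-\bar d\kappa_j)\boldsymbol\psi_j\|\to0$, and $\bar d\kappa_j\ge\beta-o(1)$ by Weyl's inequality. Hence, for fixed $\eta$,
$$\mathrm{dist}(\boldsymbol\psi_j,\mathcal S_\eta)\to0\quad\text{in probability}\qquad(j=1,\dots,q).\tag{16}$$
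Moreover, $\dim\mathcal S_\eta\le q+n_\eta$. By Lemma 3, this dimension is at most $\eta^{1/4}M$ with probability at least $1-C\sqrt\eta-o(1)$.

Fix $f$ and $\varepsilon\in(0,1)$. Consider the supremum of $|\mathrm{disc}_f(\Psi')|$ over all $\Psi'$ whose columns lie in the unit ball of $\mathcal S_\eta$. The law of $\mathcal S_\eta$ is invariant under permutations of the samples. When bounding this supremum, we may thus treat $\mathcal C$ as a uniformly random set of the same size, independent of $\mathcal S_\eta$. For each fixed $\Psi'$, Hoeffding's inequality for sampling without replacement [8] gives
$$\mathbb P(|\mathrm{disc}_f(\Psi')|>\varepsilon)\le2e^{-|\mathcal C|\varepsilon^2/2}.$$

By the Cauchy–Schwarz inequality, $\mathrm{disc}_f$ is $C$-Lipschitz in the Frobenius norm. A columnwise $\varepsilon$-net has at most $(3/\varepsilon)^{q\eta^{1/4}M}$ elements. For all sufficiently small $\eta$, a union bound shows that the supremum is at most $C\varepsilon$ with probability at least $1-C\sqrt\eta-o(1)$. We use Eq.(16), and let $M\to\infty$, $\eta\to0$ and $\varepsilon\to0$ in this order. This gives $\mathrm{disc}_f(\Psi)\to0$ in probability.

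Finally, both empirical distributions have second moments at most $qM/|\mathcal C|$, so they are uniformly tight. On a compact ball, finitely many test functions approximate all the others uniformly. The convergence is therefore uniform in $f$. $\square$

## 4 Comparison with the VB Solution

The experiments of [15] show that VB learning can find the true rank. To complete the comparison, we check that it also succeeds in a part of the asymptotic regime of Theorem 3. The statement is a crude analogue of the recovery theorem for VB-PCA [16], and we do not seek a realistic value of $\alpha_0$.

**Proposition 1** *There is $\alpha_0>0$ with the following property. Assume Eq.(3) with $\alpha<\alpha_0$ and $H=L$. Suppose that the nonzero eigenvalues of $Y^*Y^{*\top}/(M\sigma^{*2})$ lie in $[\nu,M^{O(1)}]$, where $\nu\to\infty$. Then, w.h.p., the global empirical VB solution retains exactly $H^*$ components, and $\|\widehat X^{\rm VB}-VV^\top\|_{\rm Fro}=O(\nu^{-1/2})$.*

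(Proof) Put $y_m=\lambda_m/\sigma^2$. By Theorem 1 and Lemma 1 of [15], $\widehat X^{\rm VB}=\Omega\,\mathrm{diag}(\widehat a_h\widehat b_h)\Omega^\top$, and the free energy is given by $2F=LM\log(2\pi\sigma^2)+\sum_h(My_h+2F_h)$. With $\zeta=\widehat a^2+M\sigma_a^2$ and the index $h$ suppressed on the variables,
$$2F_h=M\log\frac{c_a^2}{\sigma_a^2}+\sum_{m=1}^L\log\frac{c_b^2}{\sigma_{B_m}^2}-M-L+\frac\zeta{c_a^2}+\frac{\widehat b^2+\sum_m\sigma_{B_m}^2}{c_b^2}+My_h(\zeta\widehat b^2-2\widehat a\widehat b)+M\zeta\sum_my_m\sigma_{B_m}^2 .$$

Let $t=Mc_b^2\zeta/\sigma^2$, $s=t\lambda_h/(1+t\lambda_h)$ and $\omega=\widehat a^2/\zeta$. Minimizing over $c_a^2$, $\widehat b$ and $\sigma_{B_m}^2$ gives $\widehat a\widehat b=\omega s$ and
$$2F_h/M=P(t)-\log(1-\omega)-\omega y_hs,\qquad P(t)=\frac1M\sum_m\log(1+t\lambda_m).$$
The optimal $\omega$ is positive only if $y_hs>1$, and then $\widehat a\widehat b=s-1/y_h$. Up to a constant, $2F/M=\sum_he_h$, where $e_h=\varphi(y_h)$ for a pruned component and
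$$e_h=P(t)+y_h(1-s)+\log s\ge P(t)+\varphi(1/s)\tag{17}$$
for a retained one. All $e_h$ are nonnegative.

Scale so that $\sigma^*=1$, and call $h>H^*$ a noise index. By (MP), $|\lambda_h-1|\le3\sqrt\alpha$ for all noise indices. Take $\sigma^2=1$, prune the noise components, and use $t=1$ for the others. This gives $\sum_he_h\le9\alpha L+O(1)$. At the optimum, some noise index $m$ therefore has $e_m\le11\alpha$.

For a retained noise component, put $z=1/(t\lambda_h)$. Eq.(17) gives
$$e_h\ge\frac\alpha2\log\Big(1+\frac1{2z}\Big)+\varphi(1+z).$$
For small $\alpha$ this exceeds $100\alpha$, by the first term if $z\le\alpha^{1/4}$ and by the second otherwise. So the index $m$ is pruned and $\varphi(y_m)\le11\alpha$, which implies $|y_m-1|\le5\sqrt\alpha$. It follows that $\sigma^2\in[\frac12,2]$. It also follows that every noise index has $|y_h-1|\le12\sqrt\alpha$ and $\varphi(y_h)<100\alpha$. All noise components are thus pruned.

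For $h\le H^*$, we have $y_h\ge c\nu$. Pruning costs $\varphi(y_h)\to\infty$, whereas $t=1$ costs $O(1)$. These components are therefore retained, with $e_h=O(1)$. By Eq.(17), $s$ is bounded below and $1-s=O(1/y_h)$, so $\widehat a_h\widehat b_h=1-O(1/\nu)$. By Wedin's theorem [20], the projector onto the leading $H^*$ right singular vectors is within $O(\|\mathcal E\|/\sqrt{M\nu})=O(\nu^{-1/2})$ of $VV^\top$. $\square$

For independent subspaces, $VV^\top$ vanishes between different clusters [3]. The sum of its absolute entries is at least $H^*/\max_{ij}|(VV^\top)_{ij}|\ge M^{1-o(1)}$. The sum of the absolute entries of $\widehat X^{\rm VB}-VV^\top$ is $O(M\nu^{-1/2})$. Hence, if $\nu$ grows as any positive power of $M$, the share of the VB affinity that joins different clusters tends to zero. On the same data, Theorem 3(a) shows that this share for the rigorous solution equals that of a random partition.

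## 5 Conclusion

We analyzed the Bayesian learning that VB-LRSC approximates. Because the data are their own dictionary, an additional component always improves the optimized marginal likelihood. The resulting weight on noise directions does not shrink with the noise level, and in the full-rank model it dominates the affinity matrix. Under the VB approximation, a component pays the cost $P(t)$ at once but gains nothing until $y_hs>1$. Automatic rank selection comes from this barrier.

Our results have two limitations. The constants are far from optimal, and Theorem 3 is asymptotic, so we do not predict the sample size at which the failure appears. Also, Theorem 3 concerns the standard affinity matrix $\mathrm{abs}(\widehat X)$. Restricting $\widehat X$ to the leading $H^*$ singular directions would remove the noise weight, but this requires the rank that the model was meant to select.

## References

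[1] S. D. Babacan, S. Nakajima, and M. N. Do. Probabilistic low-rank subspace clustering. In *NIPS*, 2012.

[2] Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Annals of Probability*, 21, 1993.

[3] J. P. Costeira and T. Kanade. A multibody factorization method for independently moving objects. *International Journal of Computer Vision*, 29, 1998.

[4] L. Erdős, B. Schlein, and H.-T. Yau. Semicircle law on short scales and delocalization of eigenvectors for Wigner random matrices. *Annals of Probability*, 37, 2009.

[5] P. Favaro, R. Vidal, and A. Ravichandran. A closed form solution to robust subspace estimation and clustering. In *CVPR*, 2011.

[6] M. J. Feldman. Spectral properties of elementwise-transformed spiked matrices. arXiv:2311.02040, 2023.

[7] E. Harvey, G. Pleiss, and M. C. Hughes. Occam's razor is only as sharp as your ELBO. arXiv:2604.25984, 2026.

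[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[9] G. Liu, Z. Lin, and Y. Yu. Robust subspace segmentation by low-rank representation. In *ICML*, 2010.

[10] C. Louart, Z. Liao, and R. Couillet. A random matrix approach to neural networks. *Annals of Applied Probability*, 28, 2018.

[11] D. J. C. MacKay. Local minima, symmetry-breaking, and model pruning in variational free energy minimization. Technical note, 2001.

[12] V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, 1, 1967.

[13] E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[14] B. Moniri and H. Hassani. Signal-plus-noise decomposition of nonlinear spiked random matrix models. arXiv:2405.18274, 2024.

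[15] S. Nakajima, A. Takeda, S. D. Babacan, M. Sugiyama, and I. Takeuchi. Global solver and its efficient approximation for variational Bayesian low-rank subspace clustering. In *NIPS*, 2013.

[16] S. Nakajima, R. Tomioka, M. Sugiyama, and S. D. Babacan. Perfect dimensionality recovery by variational Bayesian PCA. In *NIPS*, 2012.

[17] J. Shi and J. Malik. Normalized cuts and image segmentation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 22, 2000.

[18] R. Speicher and A. Wendel. Entrywise application of non-linear functions on orthogonally invariant matrices. arXiv:2412.06943, 2024.

[19] M. E. Tipping. Sparse Bayesian learning and the relevance vector machine. *Journal of Machine Learning Research*, 1, 2001.

[20] P.-Å. Wedin. Perturbation bounds in connection with singular value decomposition. *BIT*, 12, 1972.
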